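\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\fin}{\mathrm{in}}
\newcommand{\fout}{\mathrm{out}}
\newcommand{\ad}{\mathrm{ad}}

\title{Sample Order Can Teach a GFlowNet Any Distribution,\\ and Which Losses Prevent It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Flow Networks (GFlowNets) are trained on streams of samples whose rewards are rarely exact. We ask how much the order of a stream can matter when every reward in it is correct up to a relative error $\varepsilon$. For tabular Trajectory Balance, the order can decide the outcome entirely. On every graph satisfying a mild branching condition, and for every $\varepsilon>0$, one pass of small-step gradient descent over a large i.i.d.\ data set can be made to approximate \emph{any} forward policy by permuting the data. This holds even if training starts at the exact solution. On trees the branching condition is also necessary. Moving the exact solution by a constant takes training time $\Omega(\varepsilon^{-2})$, and this exponent is sharp. Flow Matching with a loss on the difference between inflow and outflow behaves in the opposite way: its error stays $\mathcal O(\varepsilon)$ under every order and for all time. Among nondegenerate analytic Flow Matching losses, only the difference losses are robust to order.
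\end{abstract}

\section{Introduction}

Generative Flow Networks (GFlowNets) \cite{bengio21,bengio23} build an object step by step and aim to output it with probability proportional to its reward. They are trained by penalizing violations of Flow Matching (FM), Detailed Balance (DB) or Trajectory Balance (TB) \cite{malkin}. The solutions of these conditions do not depend on how the training samples are chosen, which is the usual justification for replay buffers, curricula and other off-policy schemes.

Several works study the resulting dynamics. Yu \cite{yu} raised the question of sample order. His Proposition~2 uses a first-order approximation to describe the learned flow as an order-dependent average of flows fitted to single samples. Separately, his Theorem~8 estimates the displacement of the optimum under small reward noise. Hu et al.\ \cite{hu} prove convergence rates when the sampling distribution is fixed or changes in a controlled way. Brunswic \cite{brunswic26} proves global convergence of a balance loss on states with a frozen backward policy. For supervised learning, Shumailov et al.\ \cite{shumailov} show experimentally that reordering data can damage a model or plant a backdoor, and they analyze the second-order term that depends on the order. The effect of swapping two updates is a Lie bracket \cite{dherin,sweeney}. For linear models order has limited power: successive projections onto finitely many hyperplanes stay bounded in any order \cite{adw,meshulam,bauschke}. By scaling, label errors $\pm\varepsilon$ then move such a model by $\mathcal O(\varepsilon)$.

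Yu's two statements, read together, suggest that GFlowNets behave like linear models: if the learned flow is an average over samples and each sample is nearly correct, no order should do much harm. To our knowledge this has not been examined. We therefore ask:
\begin{center}
\emph{If every observed reward is nearly correct, which samplers can be obtained by reordering the data?}
\end{center}

For TB the answer is all of them, however small the noise. The usual TB loss of the model we study has a single stationary point, so order is not choosing among several good solutions. It drives the model away from the only good solution, to a prescribed wrong one. We also determine the least time in which this can happen. We then show that the FM loss used in \cite{yu}, which takes no logarithms, is immune, and we identify all FM losses that share this immunity.

\section{Preliminary}

Let $G=(S,E)$ be a finite directed acyclic graph in which every state is reachable from $s_0$. The terminal states $S_T$ are its sinks, and $R:S_T\to(0,\infty)$ is the reward. A trajectory $\tau$ is a path from $s_0$ to a terminal state $x(\tau)$. We write $\mathcal T$ for the set of trajectories and $L$ for their maximal length. A \emph{decision state} is a state with at least two outgoing edges. The total variation distance $\TV$ between two policies is taken between their trajectory laws, so it also bounds the distance between their terminal laws.

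\begin{definition}[Labels and Schedules]
Fix $\varepsilon\in(0,1)$. A \emph{label} of $x\in S_T$ is an observed reward $\tilde R\in[(1-\varepsilon)R(x),(1+\varepsilon)R(x)]$. Different observations of $x$ may carry different labels. A \emph{schedule} is a finite list of samples, each with a duration. Training follows the gradient flow of each sample's loss in turn, for its duration.
\end{definition}

Schedules are the small-step limit of stochastic gradient descent (SGD), with $n$ steps of size $\eta$ lasting time $n\eta$. Our upper bounds on the error allow all labels. Our constructions use only the two labels $(1\pm\varepsilon)R(x)$.

\begin{definition}[Tabular TB]
The parameter $\theta=(z,(a_s)_{s\notin S_T})\in\Theta$ consists of $z=\log Z$ and one logit per edge, and $P_\theta$ is the softmax policy. Gradient steps preserve the sum of the logits at $s$, so we take $a_s$ in the space $A_s$ of vectors with sum zero. Fix weights $B:E\to(0,\infty)$, put $B(\tau)=\prod_{e\in\tau}B(e)$, and define
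\begin{equation}
r_\tau(\theta)=z+\log P_\theta(\tau)-\log R(x(\tau))-\log B(\tau).
\end{equation}
A sample is a trajectory $\tau$ with a label $\tilde R$ of $x(\tau)$. Its loss is
\begin{equation}\label{eq:ell}
\ell(r_\tau-\xi),\qquad \xi=\log\frac{\tilde R}{R(x(\tau))},\qquad \ell(y)=y^2\ \text{ or }\ \ell(y)=(e^y-1)^2 .
\end{equation}
The learning rate of $z$ is $\kappa\ge1$ times that of the logits.
\end{definition}

Taking $B$ to be a fixed backward policy and $\ell(y)=y^2$ gives the loss of \cite{malkin}. Taking $B\equiv1$ and the second choice of $\ell$ gives the per-sample loss of \cite{yu}. Exactly one parameter $\theta^*$ makes all $r_\tau$ vanish, and it is the only stationary point of $\sum_\tau r_\tau^2$ (Lemma~\ref{lem:coord}). We call it the exact solution.

\begin{definition}[Tabular FM]
The parameters are $w_e$ for $e\in E$, and $F(e)=\exp(w_e)$. The policy $P_F$ chooses edges in proportion to $F$. Let $\fin(s)$ and $\fout(s)$ be the inflow and outflow of $s$. A sample is a state $s\ne s_0$. If $s$ is terminal, it comes with a label, which serves as $\fout(s)$. The loss is $g(\fin(s),\fout(s))$, where the \emph{FM loss} $g$ is real analytic on $(0,\infty)^2$ and satisfies:
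\begin{itemize}
\item $g(o,o)=0$ and $\partial_1^2g(o,o)>0$ for all $o$;
\item $\partial_1g(i,o)$ has the sign of $i-o$.
\end{itemize}
A positive flow is \emph{exact} if all sample losses vanish for the true rewards.
\end{definition}

We call $g$ a \emph{difference loss} if it depends only on $i-o$. The loss $(i-o)^2$ of \cite{yu} is one, and the loss $(\log i-\log o)^2$ of \cite{bengio21} is not.

\section{Main Theory}

We first determine what order can make TB learn. We then bound the time this takes, and finally classify the FM losses for which order is harmless.

\subsection{Order Dependence}

Our construction needs the graph to branch at its source. The proofs for this subsection are in Appendix~\ref{app:order}.

\begin{definition}[Forked Graph]
A \emph{fork} is a pair of distinct trajectories whose only common decision state is $s_0$. The graph is \emph{forked} if for every trajectory $\tau_0$ there is a fork whose two members differ from $\tau_0$.
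\end{definition}

It suffices to have three trajectories any two of which form a fork. This covers hypergrids of dimension at least two and set generation from at least three elements. The prefix tree of binary strings of any fixed length $L\ge2$ is also forked.

\begin{theorem}[Every Policy Is Reachable]\label{thm:reach}
Let $G$ be forked, and let $R$, $B$ and $\varepsilon\in(0,1)$ be arbitrary. For every initialization $\theta_0$ and every forward policy $Q$ that is positive on all edges, some TB schedule leads from $\theta_0$ to a parameter $\theta$ with $P_\theta=Q$.
\end{theorem}

A schedule may use some samples more than others. The next theorem removes this freedom: the data are drawn honestly and each sample is used exactly once.

\begin{theorem}[One Data Set Yields Every Policy]\label{thm:perm}
Let $G$ be forked. Fix $\theta_0$, $\varepsilon\in(0,1)$, $\delta>0$ and a distribution $\mu$ with full support on $\mathcal T$. The following holds for every sufficiently large $T$. Draw $N$ independent samples, each with $\tau\sim\mu$ and label $(1\pm\varepsilon)R(x(\tau))$, the sign being an independent fair coin. With probability tending to one as $N\to\infty$, for \emph{every} forward policy $Q$ there is an ordering of these samples such that one pass of SGD from $\theta_0$ with step size $T/N$ ends at a parameter $\theta$ with
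\[
\TV(P_\theta,Q)\le\delta .
\]
\end{theorem}

We note three consequences.
\begin{itemize}
\item The same data yield an accurate sampler in one order and, in another, a sampler concentrated on the object of lowest reward.
\item No test that ignores order can detect the problem. The labels are unbiased and uniformly accurate, and every trajectory is covered.
\item Starting at $\theta_0=\theta^*$ gives no protection.
\end{itemize}

The mechanism is as follows. Suppose two trajectories $\tau,\tau'$ are fitted correctly. A high label pushes along $\nabla r_\tau$ and a low label pushes against it. The cycle ``$\tau$ high, $\tau'$ high, $\tau$ low, $\tau'$ low'' fails to close, by a multiple of the Lie bracket of the two gradients. Part of this displacement changes neither $r_\tau$ nor $r_{\tau'}$, so it accumulates. Such cycles alone do not prove the theorem, since at a typical target no two residuals are small, and a sample with a large residual pushes in only one direction. We use the cycles to build up a large error, and then let ordinary descent turn that error into $Q$.

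Some branching is necessary.

\begin{proposition}[An Obstruction]\label{prop:obstruction}
Suppose $s_0$ has exactly two outgoing edges, one of which lies on only one trajectory $\tau_1$. For every $\theta_0$ and $\varepsilon\in(0,1)$ there is $c>0$ such that $P_\theta(\tau_1)\le1-c$ after every TB schedule from $\theta_0$.
\end{proposition}

A tree whose root is a decision state fails to be forked exactly in this situation. For such trees, the conclusion of Theorem~\ref{thm:reach} therefore holds if and only if the tree is forked.

\subsection{Time Complexity}

Small noise does not limit where TB can be taken, but it does limit the speed. The constants below may depend on $G,R,B,\kappa$ and the target, but not on $\varepsilon\in(0,1/2]$. The proof is in Appendix~\ref{app:time}.

\begin{theorem}[Time Needed to Steer TB]\label{thm:time}
Start TB at $\theta^*$.
\begin{enumerate}
\item[(a)] On every graph there is $C$ such that every schedule of total duration $t$ satisfies
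\[
\TV(P_{\theta(t)},P_{\theta^*})\le C\varepsilon\sqrt t .
\]
\item[(b)] If $G$ is forked and $Q$ is positive, there is $k$ such that a schedule of duration $\mathcal O(\varepsilon^{-k})$ ends within $\mathcal O(\varepsilon)$ of $Q$.
\item[(c)] Let $G$ consist of $s_0$ and three leaves, with $B\equiv1$ and $R(x_1)\neq R(x_2)$. A schedule of duration $\mathcal O(\varepsilon^{-2})$ gives $x_3$ any prescribed probability in $(0,1)$.
\end{enumerate}
\end{theorem}

Thus every order is safe for time $o(\varepsilon^{-2})$, and by (c) no longer time is safe in general. The proof of (a) constructs a Lyapunov function shared by all samples near $\theta^*$. It also shows that with exact rewards $\theta^*$ is Lyapunov stable under every order, so the noise in Theorem~\ref{thm:reach} cannot be removed.

\subsection{Robustness}

We now look for objectives that are safe for all time. The proofs are in Appendix~\ref{app:robust}.

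\begin{theorem}[Difference Losses Tolerate Every Order]\label{thm:fm}
On any graph, train FM with a difference loss from an exact flow $F^0$. Throughout every schedule,
\[
\max_{e\in E}\left|\frac{F^0(e)}{F(e)}-1\right|\le\frac{2|E|\varepsilon}{1-\varepsilon},
\qquad
\TV(P_F,P_{F^0})\le\frac{4L|E|\varepsilon}{1-\varepsilon}.
\]
The same bounds hold if each sample is replaced by a batch, such as all the states of a trajectory.
\end{theorem}

These bounds do not involve the duration, the rewards or any coverage assumption. Call an FM loss \emph{order-robust} if, for every graph, reward and exact initial flow, the supremum over schedules of the error of the terminal law tends to zero as $\varepsilon\to0$.

\begin{theorem}[Characterization]\label{thm:char}
An FM loss is order-robust if and only if it is a difference loss.
\end{theorem}

Brunswic et al.\ \cite{brunswic24} use difference losses to prevent flow from accumulating on cycles; see also \cite{brunswic26}. Theorem~\ref{thm:char} shows that the same losses are singled out on acyclic graphs, by robustness to order. For the common ratio losses the failure can be complete.

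\begin{proposition}[Collapse Under Ratio Losses]\label{prop:collapse}
Let $G$ be a tree and $g(i,o)=\ell(\log i-\log o)$, with $\ell$ as in \eqref{eq:ell}. Let $x$ be a leaf whose parent is not $s_0$ and has another leaf as a child. For all $\varepsilon,\delta\in(0,1)$, some schedule leads from the exact flow to a sampler that outputs $x$ with probability at least $1-\delta$.
\end{proposition}

On a tree the backward policy is trivial. Proposition~\ref{prop:collapse} therefore covers the edge-flow DB loss of \cite{yu} as well as logarithmic FM. Of the three objectives in \cite{yu}, only FM is robust to order.

\section{Limitations and Future Work}

\begin{itemize}
\item \textbf{Worst-Case Orders.} Our orders are chosen with knowledge of the labels, and the results concern the last iterate. We do not claim that common replay rules produce such orders. The noise must vary between observations, since a fixed error per object only defines a different reward.
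\item \textbf{Parameterization.} The models are tabular and the backward policy is fixed. Learned backward policies and shared parameters are not covered.
\item \textbf{Step Size.} Theorems~\ref{thm:time}(a) and~\ref{thm:fm} concern gradient flow. They give no guarantee for SGD with a fixed step size over unlimited time.
\item \textbf{Quantitative Bounds.} We do not bound $N$ in Theorem~\ref{thm:perm}, or $C$ and $k$ in Theorem~\ref{thm:time}, in terms of the size of the graph. A necessary and sufficient condition for Theorem~\ref{thm:reach} beyond trees is also open.
\end{itemize}

\section{Conclusion}

Reward noise and sample order have a joint effect that neither has alone. With arbitrarily small noise, the order of a fixed data set can make tabular TB learn any policy on a forked graph. Leaving the exact solution takes time at least of order $\varepsilon^{-2}$. FM is safe for all time exactly when its loss depends only on the difference between inflow and outflow.

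\appendix

\section{Proofs of Order Dependence}\label{app:order}

Give $\Theta$ the inner product $zz'/\kappa+\sum_sa_s\cdot a_s'$. For an edge $e$ leaving $s$, let $p_e$ be its probability and $p_s$ the vector of probabilities at $s$. Put $V_e=\mathbf 1_e-p_s$. This is a vector field on $A_s$, which we also regard as a field on $\Theta$. Then
\[
X_\tau:=\nabla r_\tau=\kappa\,\partial_z+\sum_{e\in\tau}V_e,\qquad \kappa\le|X_\tau|^2\le\kappa+2L,
\]
and training on a sample follows $\dot\theta=-\ell'(r_\tau-\xi)X_\tau$.

We prove Theorem~\ref{thm:reach} for any two labels $R^-(x)<R(x)<R^+(x)$. Let $\varepsilon_0>0$ be the minimum of the numbers $|\log(R^\pm(x)/R(x))|$. Write $\theta\to\theta'$ if a schedule with these labels leads from $\theta$ to $\theta'$. An \emph{arc} is a compact piece of an integral curve. Since $\ell'(y)$ has the sign of $y$,
\begin{equation}\label{eq:moves}
\text{a schedule can follow any arc of $X_\tau$ in $\{r_\tau<\varepsilon_0\}$ and any arc of $-X_\tau$ in $\{r_\tau>-\varepsilon_0\}$.}
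\end{equation}
We use two standard tools.
\begin{itemize}
\item \textbf{Splitting.} On a compact time interval, the flow of a finite sum of smooth fields is approximated with error $\mathcal O(h)$ by cycling through the flows of the summands with time step $h$.
\item \textbf{The Nagano--Sussmann orbit theorem} (\cite{sussmann}, \cite[Chapter~5]{agrachev}). Let a family of analytic fields on an open set $\Omega$ generate the Lie algebra $\mathfrak g$. The \emph{orbit} of a point is the set reached by concatenating, within $\Omega$, arcs of these fields and their negatives. Each orbit is an immersed submanifold whose tangent space at $\theta$ is $\mathfrak g(\theta)=\{Y(\theta):Y\in\mathfrak g\}$. Consequently, if smooth fields $Y_i$ satisfy $Y_i(\theta)\in\mathfrak g(\theta)$ everywhere, a solution in $\Omega$ of $\dot\theta=\sum_ic_i(t)Y_i(\theta)$ with continuous $c_i$ stays in one orbit.
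\end{itemize}

A \emph{subnetwork} $H$ is a nonempty union of trajectories. We write $\tau\subset H$ if all edges of $\tau$ lie in $H$, and say that $\theta$ \emph{balances} $H$ if $r_\tau(\theta)=0$ for all $\tau\subset H$. Let $\mathfrak g_H$ be the Lie algebra generated by $\{X_\tau:\tau\subset H\}$, and let
\[
\Omega_H=\{\theta:|r_\tau(\theta)|<\varepsilon_0\text{ for all }\tau\subset H\}.
\]
By \eqref{eq:moves}, any two points of one orbit of these fields in $\Omega_H$ can be reached from each other. A state is \emph{$H$-branching} if it has at least two outgoing edges in $H$. An \emph{exit} is an edge outside $H$ that leaves a state of $H$. For a nonterminal state $v$ of $H$, let $h_v$ be the total probability of its outgoing edges in $H$.

\begin{lemma}[Coordinates]\label{lem:coord}
(i) $\theta$ balances $H$ if and only if there is a positive function $\Phi$ on the states of $H$, equal to $e^z$ at $s_0$ and to $R$ at terminal states, such that
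\begin{equation}\label{eq:db}
p_e\Phi(v)=B(e)\Phi(v')\qquad\text{for every edge $e=(v,v')$ of $H$.}
\end{equation}
In that case
\begin{equation}\label{eq:rec}
\Phi(v)=\frac1{h_v}\sum_{e=(v,v')\in H}B(e)\Phi(v').
\end{equation}
(ii) The map $r=(r_\tau)_\tau$ is an analytic diffeomorphism from $\Theta$ onto the linear space $\Lambda$ of functions of the form $\tau\mapsto\sum_{e\in\tau}y_e$.

\noindent(iii) $\theta_0\to\theta^*$ for every $\theta_0$.
\end{lemma}

\begin{proof}
(i) This is the usual passage between TB and DB \cite{malkin}. Given $\Phi$, multiply \eqref{eq:db} along a trajectory. Conversely, let $\theta$ balance $H$, and let $\gamma$ be a path in $H$ from $v$ to a terminal state $x$. Prefixing a fixed path in $H$ from $s_0$ to $v$ shows that $R(x)B(\gamma)/P_\theta(\gamma)$ depends only on $v$. Call it $\Phi(v)$. This gives \eqref{eq:db}, and summing over $e$ gives \eqref{eq:rec}.

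(ii) We have $r(\theta)\in\Lambda$, by absorbing $z$ in the first edge and $\log R$ in the last. Given an element of $\Lambda$, choose edge values $y_e$ depending linearly on it. Apply (i) to $H=G$, where $h\equiv1$, with weights $B(e)e^{y_e}$. Equations \eqref{eq:rec} and \eqref{eq:db} give a unique preimage, which is analytic in $y$.

(iii) By (ii), $\sum_\tau r_\tau^2$ has compact sublevel sets and $\theta^*$ is its only stationary point. So the flow of $-\sum_\tau r_\tau X_\tau$ converges to $\theta^*$. The arcs of each summand are allowed by \eqref{eq:moves}, so by splitting we can come arbitrarily close to $\theta^*$. By (ii) the $X_\tau$ span the tangent space, so the orbit of $\theta^*$ in $\Omega_G$ is a neighborhood of $\theta^*$.
\end{proof}

The next two lemmas show that brackets can act on one branching state and leave all other parameters fixed.

\begin{lemma}[One Softmax]\label{lem:softmax}
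Let $s$ have outgoing edges $1,\dots,n$ with $n\ge2$, and let $\mathfrak l$ be the Lie algebra on $A_s$ generated by $V_1,V_2$. Let $\mathfrak j$ be an ideal of $\mathfrak l$ that, for some $m\geq1$, contains all iterated brackets of $m$ elements of $[\mathfrak l,\mathfrak l]$. Then $V_1(a),V_2(a)\in\mathfrak j(a)$ for every $a\in A_s$.
\end{lemma}

\begin{proof}
Write $\omega_k=e^{a_k}$ and $\sigma=\sum_k\omega_k$, so that $V_i=\mathbf 1_i-\omega/\sigma$. All fields in $\mathfrak l$ extend meromorphically to complex $a$. The field $D=V_1-V_2$ is constant. Put
\[
Y_1=[D,V_1]=-\partial_D(\omega/\sigma),\qquad Y_2=[D,Y_1],\qquad Y=\ad_{Y_1}^{\,m-1}Y_2\in\mathfrak j .
\]

\emph{Poles of $Y$.} Let $a^\circ$ be a complex point at which
\begin{equation}\label{eq:pole}
\sigma=0,\qquad \omega_1\ne\omega_2,\qquad \textstyle\sum_k\omega_k^2\ne0 .
\end{equation}
Say that a field has \emph{type $j$ with coefficient $f$} if near $a^\circ$ it equals $\sigma^{-j}(f\omega+\sigma W)$, where $f$ and $W$ are holomorphic and $f(a^\circ)\ne0$. Since $\partial_D\sigma=\omega_1-\omega_2$, the fields $Y_1$ and $Y_2$ have types $2$ and $3$. The derivative of $\sigma$ along the field $\omega$ is $\sum_k\omega_k^2$. Hence the bracket of fields of types $i\ne j$ with coefficients $f,f'$ has type $i+j+1$, with coefficient $(i-j)ff'\sum_k\omega_k^2$. By induction $Y$ has type $3m$.

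Fix a real $a$. The function $t\mapsto Y(a+tD)$ is meromorphic on $\mathbb C$, and its derivatives at $0$ are the vectors $(\ad_D^kY)(a)\in\mathfrak j(a)$. So all its values lie in $\mathfrak j(a)\otimes\mathbb C$. If $a^\circ=a+t^\circ D$ satisfies \eqref{eq:pole}, multiplying by $\sigma^{3m}$ and letting $t\to t^\circ$ gives
\begin{equation}\label{eq:omega}
\omega(a^\circ)\in\mathfrak j(a)\otimes\mathbb C .
\end{equation}
Along this line the product $\pi=\omega_1\omega_2$ and the coordinates $\omega_3,\dots,\omega_n$ are constant. Put $b=\sum_{k\ge3}\omega_k$. Then $\sigma=0$ exactly when $\omega_1,\omega_2$ are the two roots of $y^2+by+\pi$, and both orders of the roots occur.

If $n=2$, the roots are $\pm\sqrt{-\pi}$ and \eqref{eq:pole} holds. By \eqref{eq:omega}, $\mathfrak j(a)$ contains $D$, which spans $A_s$.

Let $n\ge3$ and suppose first that $b^2>4\pi$. The roots are real and distinct, so \eqref{eq:pole} holds for both orders. Subtracting the two vectors \eqref{eq:omega} gives $D\in\mathfrak j(a)$. The vector $\omega(a^\circ)+\sigma(a)V_1(a)$ has sum zero and vanishes in the coordinates $k\ge3$, so it is a multiple of $D$. Hence $V_1(a),V_2(a)\in\mathfrak j(a)$.

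\emph{The remaining points, for $n\ge3$.} For $i\le2$ and $k\ge3$, the derivative of $e^{-a_k}$ along $V_i$ is $1/\sigma$. So the $n-3$ independent functions $e^{-a_k}-e^{-a_3}$, $k\ge4$, are conserved, and $\dim\mathfrak l(a)\le2$. It therefore suffices to show that $\dim\mathfrak j(a)=2$. This holds where $b^2>4\pi$, because $V_1(a)$ and $V_2(a)$ are independent.

This dimension is constant along the flow of any $V\in\mathfrak l$. Indeed, the pullback of $W\in\mathfrak j$ by the flow, evaluated at $a$, is analytic in time and has derivatives $(\ad_V^kW)(a)\in\mathfrak j(a)$ at time zero. So the differential of the flow identifies the spaces $\mathfrak j(\cdot)$. From any $a$, follow $\pm D$ until $a_1=a_2$, and then follow $-V_1-V_2$. This keeps $a_1=a_2$, increases $b$, and decreases $a_1$ at the increasing rate $b/\sigma$. Eventually $b^2>4\pi$.
\end{proof}

\begin{lemma}[Isolating a State]\label{lem:isolate}
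If $s$ is $H$-branching and $e\in H$ leaves $s$, then $V_e(\theta)\in\mathfrak g_H(\theta)$ for every $\theta$.
\end{lemma}

\begin{proof}
Let $e_1=e$ and $e_2$ be distinct edges of $H$ leaving $s$. Let $\mathfrak h\subset\mathfrak g_H$ be generated by the $X_\tau$ for which $\tau\subset H$ contains $e_1$ or $e_2$. Call $z$ and the vectors $a_v$ the blocks of $\theta$. The component of $X_\tau$ in a block depends only on that block, so the projection $\Pi_v$ to each block is a Lie algebra homomorphism on $\mathfrak h$. In the notation of Lemma~\ref{lem:softmax}, $\Pi_s\mathfrak h=\mathfrak l$.

For each block $v\neq s$, the ideal $\Pi_s(\ker\Pi_v)$ contains one of $V_1$, $V_2$, $V_1-V_2$:
\begin{itemize}
\item For the block $z$, take $X_\tau-X_{\tau'}$ with $e_1\in\tau$ and $e_2\in\tau'$.
\item If a generating trajectory $\tau$ avoids the state $v$, take $X_\tau$.
\item Otherwise take $X_\tau-X_{\tau'}$ with $e_1\in\tau$ and $e_2\in\tau'$, where $\tau$ and $\tau'$ leave $v$ by the same edge. To arrange this, give them the same prefix up to $s$ if $v$ precedes $s$, and the same suffix from $v$ if $v$ follows $s$.
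\end{itemize}
The quotient of $\mathfrak l$ by this ideal has a single generator and is thus abelian. So the ideal contains $[\mathfrak l,\mathfrak l]$.

Let $m$ be the number of blocks other than $s$. Given $m$ elements of $[\mathfrak l,\mathfrak l]$, lift one to each of the $m$ kernels. Any iterated bracket of the $m$ lifts lies in all the kernels. Lemma~\ref{lem:softmax} therefore applies to the ideal $\mathfrak j=\Pi_s\big(\bigcap_{v\neq s}\ker\Pi_v\big)$, which proves the claim.
\end{proof}

\begin{lemma}[A Balanced Fork Suffices]\label{lem:fork}
If $r_{\tau_1}(\theta)=r_{\tau_2}(\theta)=0$ for a fork $\{\tau_1,\tau_2\}$, then $\theta^*\to\theta$ and $\theta\to\theta^*$.
\end{lemma}

\begin{proof}
The subnetwork $\tau_1\cup\tau_2$ branches only at $s_0$. It thus contains just two trajectories and is balanced. Suppose $\theta$ balances a subnetwork $H\ne G$ containing the fork. We find a point in its orbit in $\Omega_H$ that balances a strictly larger subnetwork. Repeating this ends at a point that balances $G$, which is $\theta^*$.

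Fix a topological order, and let $s$ be the last state of $H$ that has an exit. Choose $\tau\subset H$ through $s$. If $s$ is $H$-branching, let $\tau'\subset H$ be arbitrary. Otherwise $s$ is a decision state different from $s_0$, and we let $\tau'$ be a member of the fork that avoids $s$.

\emph{A curve of balanced points.} For $(t,t')\in\mathbb R^2$, starting from $\theta$, make the following assignments.
\begin{itemize}
\item Add $\kappa(t+t')$ to $z$.
\item At each state $v$ with exactly one outgoing edge $e$ in $H$, move $a_v$ by the flow of $V_e$ for time $t\mathbf 1_{v\in\tau}+t'\mathbf 1_{v\in\tau'}$. This determines $h_v$.
\item At each $H$-branching state $v\ne s$, keep $h_v$ fixed. If $s$ is $H$-branching, add $t$ to $\log(h_s/(1-h_s))$.
\item Keep the logits at states outside $H$ fixed.
\end{itemize}
Along the flow in the second item, $\dot h_v=h_v|V_e|^2\ge h_v(1-h_v)^2$. So every $h_v$ is nondecreasing in $t'$. In both cases $h_s$ depends only on $t$ and ranges over $(0,1)$.

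Define $\Phi$ from these $h_v$ by \eqref{eq:rec}, with $\Phi=R$ at terminal states. Then $\Phi(s_0)$ is nonincreasing in $t'$, so $z-\log\Phi(s_0)$ has derivative at least $\kappa$ in $t'$. It vanishes at a unique $t'=t'(t)$, which is smooth in $t$ and satisfies $t'(0)=0$. With this choice, \eqref{eq:db} prescribes smooth probabilities $p_e(t)$ for the edges of $H$ at each $H$-branching state $v$.

We realize these by a curve of logits with $\dot a_v=\sum_{e\in H}c_e(t)V_e$, the sum being over edges leaving $v$. If $v$ has no exit, the probabilities determine $a_v$ and the $V_e$ span $A_v$. Suppose $v$ has an exit and $n$ outgoing edges. For $y=\sum_ec_eV_e$, the exit coordinates of $y$ sum to $-(1-h_v)\sum_ec_e$. This gives
\[
|c|\le|y|+\Big|\sum_ec_e\Big|\le\Big(1+\frac{\sqrt n}{1-h_v}\Big)|y| .
\]
So the Gram matrix of these $V_e$ is invertible, with inverse bounded in terms of $1-h_v$. The equations $\langle V_e,\dot a_v\rangle=\frac{d}{dt}\log p_e(t)$ therefore define an ordinary differential equation for $a_v$. Its solution has the prescribed probabilities and has bounded speed on bounded time intervals, so it exists for all $t$.

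We obtain a smooth curve $\theta(t)$ through $\theta$. It balances $H$ by Lemma~\ref{lem:coord}(i). Its velocity is $X_\tau+\frac{dt'}{dt}X_{\tau'}$ plus a combination of the fields $V_e$ in Lemma~\ref{lem:isolate}. By the orbit theorem, the curve lies in one orbit in $\Omega_H$.

\emph{Enlarging $H$.} Extend each exit $e$ at $s$ to a path $\gamma_e$ that stops on first reaching a state of $H$ or a terminal state. Complete $\gamma_e$ to a trajectory $\tau_e$ using edges of $H$. The states of $H$ after $s$ have no exits, so their values of $\Phi$ and their transition probabilities do not depend on $t$. By \eqref{eq:rec}, neither does $h_s\Phi(s)$. Multiplying \eqref{eq:db} along the part of $\tau_e$ before $s$ now gives
\[
r_{\tau_e}(\theta(t))=\log\frac{p_e(t)}{h_s(t)}+C_e,
\]
with $C_e$ independent of $t$. Thus $\max_er_{\tau_e}$ is continuous and differs from $\log((1-h_s)/h_s)$ by a bounded amount. Hence $r_{\tau_e}(\theta(t))=0$ for some $t$ and some exit $e$.

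At this point extend $\Phi$ backward along $\gamma_e$ to its new states using \eqref{eq:db}, with the value $R$ at a new terminal state. The equation $r_{\tau_e}=0$ says that \eqref{eq:db} also holds on $e$. So $\theta(t)$ balances $H\cup\gamma_e$.
\end{proof}

\begin{lemma}[Rewinding the Target]\label{lem:rewind}
Let $G$ be forked and $Q$ positive. There are a parameter $\theta_Q$ with policy $Q$, and a parameter $\theta_1$ at which both residuals of some fork vanish, such that $\theta_1\to\theta_Q$.
\end{lemma}

\begin{proof}
Choose $z$ in $\theta_Q$ so that $\max_\tau r_\tau=0$, and let $\tau_0$ attain the maximum. Take a fork $\{\tau_1,\tau_2\}$ whose members differ from $\tau_0$. Abbreviate $r_i=r_{\tau_i}$ and $X_i=X_{\tau_i}$. We construct a path from $\theta_Q$ and later reverse it. The path solves $\dot\theta=X_0-\alpha X_1$ in two phases.
\begin{enumerate}
\item Take $\alpha=0$ until $r_1$ or $r_2$ vanishes. Relabel so that $r_1=0$.
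\item Take $\alpha=\langle X_0,X_1\rangle/|X_1|^2$, which keeps $r_1=0$, until $r_2$ vanishes.
\end{enumerate}
Either phase may be empty. The function $\alpha$ and the fields are bounded. Since $r_1,r_2\le0$ initially, it suffices to show that an endless phase would make the relevant residual tend to $+\infty$.

In both phases $\dot r_0=|X_0-\alpha X_1|^2$, and this is at least $1/4$. Indeed, the $z$-component contributes $\kappa(1-\alpha)^2$, which suffices if $|1-\alpha|\ge1/2$. Otherwise consider the state where $\tau_0$ and $\tau_1$ first separate, along edges $e$ and $e'$. The component there is $\mathbf 1_e-\mathbf 1_{e'}+(1-\alpha)V_{e'}$, whose norm is at least $\sqrt2/2$. Since $\log P_\theta(\tau_0)\le0$, we conclude that
\begin{equation}\label{eq:zgrow}
r_0\ge0,\qquad z(t)\ge t/4-\mathcal O(1).
\end{equation}

Let $e$ be any edge in phase 1, or any edge not on $\tau_1$ in phase 2. Then $\dot a_e\ge-(1+|\alpha|)p_e$. The logits at each state sum to zero, so $p_e\le e^{a_e}$. Therefore $\frac{d}{dt}e^{-a_e}\le1+|\alpha|$, and
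\begin{equation}\label{eq:logit}
a_e(t)\ge-\mathcal O(\log t)\qquad(t\to\infty).
\end{equation}
In an endless phase 1, \eqref{eq:logit} and the zero sums make all logits $\mathcal O(\log t)$ in absolute value. Then $r_1\to\infty$ by \eqref{eq:zgrow}.

In an endless phase 2, the same bound holds at all states off $\tau_1$. These include every decision state of $\tau_2$ except $s_0$. Let $e_1,e_2$ be the first edges of $\tau_1,\tau_2$. By \eqref{eq:logit} and the zero sum, $a_{e_1}\le\mathcal O(\log t)$ and every logit at $s_0$ is at most $-a_{e_1}+\mathcal O(\log t)$. The softmax denominator $\sigma$ at $s_0$ thus satisfies $\log\sigma+a_{e_1}\le\mathcal O(\log t)$, and
\[
\log p_{e_2}-\tfrac12\log p_{e_1}=a_{e_2}-\tfrac12(\log\sigma+a_{e_1})\ge-\mathcal O(\log t).
\]
Since $r_1=0$, we have $\log p_{e_1}\ge\log P_\theta(\tau_1)=-z+\mathcal O(1)$. Hence $r_2\ge z/2-\mathcal O(\log t)\to\infty$. So both phases end.

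Now split phase 2 into arcs of $X_0$ and of $-\alpha X_1$. The latter are arcs of $\pm X_1$. For a small time step, the broken path satisfies $r_0>-\varepsilon_0$ and $|r_1|<\varepsilon_0$, and ends arbitrarily near the endpoint of phase 2. The vectors $X_1,X_2$ are independent, since they are distinct and have the same nonzero $z$-component. By the implicit function theorem, two further short arcs, of $\pm X_1$ and $\pm X_2$, reach a point $\theta_1$ with $r_1=r_2=0$. Every arc of the reversed path, including phase 1, is allowed by \eqref{eq:moves}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
Lemmas~\ref{lem:coord}(iii), \ref{lem:fork} and \ref{lem:rewind} give $\theta_0\to\theta^*\to\theta_1\to\theta_Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
The set of policies has a finite $\delta/2$-net of positive policies. It therefore suffices to treat one positive $Q$, with accuracy $\delta/2$.

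Put $\xi_\pm=\log(1\pm\varepsilon)$. The function $\ell(y-\xi_-)+\ell(y-\xi_+)$ is a quadratic in $y$ or in $e^y$, and has a nondegenerate minimum at some $\bar\xi\in(\xi_-,\xi_+)$. Let $\bar\theta$ be the exact solution for the reward $e^{\bar\xi}R$. By Lemma~\ref{lem:coord}(ii), it is a nondegenerate minimum of the expected sample loss $\bar{\mathcal L}$. This reward lies strictly between the two labels, so the preceding proof gives schedules $\theta_0\to\bar\theta$ and $\bar\theta\to\theta_Q$.

There are finitely many sample types $i=(\tau,\pm)$, with probabilities $\mu_i=\mu(\tau)/2$ and losses $\mathcal L_i$. Let $t_i$ be the total duration of type $i$ in the two schedules. Between the two schedules, run for time $T$ the flow
\[
\dot\theta=-\sum_i(\mu_i-t_i/T)\nabla\mathcal L_i=-\nabla\bar{\mathcal L}+\mathcal O(1/T).
\]
For large $T$ the weights are positive. This flow starts at a nondegenerate minimum of $\bar{\mathcal L}$, so it stays within $\mathcal O(1/T)$ of $\bar\theta$. The second schedule does not depend on $T$. By continuity, the three stages end within $\delta/4$ of $Q$ for all large $T$. In total they use type $i$ for time exactly $T\mu_i$.

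Fix such a $T$ and put $\eta=T/N$. Implement each item of duration $t$ in the two schedules by $\lfloor t/\eta\rfloor$ samples of its type. Place all remaining samples in the middle, interleaved so that every initial segment of the middle stage contains the types in proportion, up to a bounded error. By the law of large numbers, the number of samples of type $i$ is $N\mu_i+o(N)$ almost surely. So enough samples are available, and the middle stage has the required weights in the limit. SGD is then an Euler scheme for the three stages, with averaging in the middle one, and its endpoint converges to theirs as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obstruction}]
Put $q=1-P_\theta(\tau_1)$ and $a=\log(q/(1-q))$. Training on $\tau_1$ moves $(z,a)$ along $\pm(\kappa,-2q)$. Training on any other trajectory moves it along $\pm(\kappa,2(1-q))$. The sign is that of $\tilde RB(\tau)-e^zP_\theta(\tau)$. Choose $k,K>0$ with $k\le\tilde RB(\tau)\le K$ for all samples. Then $z$ decreases only when $e^z>k$, so $z\ge z_{\min}:=\min(z(0),\log k)$. Define
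\[
I=\frac{a+e^a}2-\frac z\kappa,\qquad J=\frac{a-e^{-a}}2+\frac z\kappa .
\]
Along $(\kappa,-2q)$, $J$ is constant and $I$ decreases. Along $(\kappa,2(1-q))$, $I$ is constant and $J$ increases. Hence $I$ can decrease only where $e^z(1-q)<K$, and $J$ only where $e^zq>k$.

Fix $z_1\ge z_{\min}$ with $e^{z_1}>2K$. For $a_1<0$, let $I_1,J_1$ be the values at $(z_1,a_1)$, and put $\mathcal K=\{I\ge I_1,\ J\ge J_1,\ z\ge z_{\min}\}$. Since $I+J=a+\sinh a$, we have $a\ge a_1$ on $\mathcal K$.

The part of $\mathcal K$ with $I=I_1$ is the forward integral curve of $(\kappa,2(1-q))$ from $(z_1,a_1)$. Along it, $z+\log(1-q)$ has derivative $\kappa-2q(1-q)>0$. So $e^z(1-q)>K$ there. On the part with $J=J_1$, we have $z\le z_1$ and
\[
a-e^{-a}\le a_1-e^{-a_1}+2(z_1-z_{\min})/\kappa .
\]
So $e^zq<k$ there if $a_1$ is sufficiently negative. Thus no schedule leaves $\mathcal K$. For sufficiently negative $a_1$, $\mathcal K$ also contains the initial point. Then $a\ge a_1$ throughout, which bounds $q$ below.
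\end{proof}

\section{Proofs of Time Complexity}\label{app:time}

We use two more classical results.
\begin{itemize}
\item \textbf{Whitney--Glaeser extension} \cite{glaeser}, for zero function values. Let $K\subset\mathbb R^d$ be closed and let $\nu:K\to\mathbb R^d$ satisfy, for all $y,y'\in K$,
\begin{equation}\label{eq:whitney}
|\nu(y)-\nu(y')|\le A|y-y'|,\qquad|\langle\nu(y),y'-y\rangle|\le A|y-y'|^2 .
\end{equation}
Then there is $\chi\in C^1(\mathbb R^d)$ with $\chi=0$ and $\nabla\chi=\nu$ on $K$, and $\mathrm{Lip}(\nabla\chi)\le C_dA$.
\item \textbf{The ball--box estimate} \cite[Chapter~2]{montgomery}. Suppose finitely many smooth fields on a manifold, together with their brackets of length at most $k$, span the tangent space along a compact set. Then there is $c>0$ such that, for small $\rho$, any two points of that set at distance at most $c\rho^k$ are joined by a concatenation of arcs of these fields and their negatives, of total time at most $\rho$.
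\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
(a) We build a function whose derivative along $X_\tau$ vanishes on $\{r_\tau=0\}$, for every $\tau$. Test functions with similar properties are used for oblique derivative problems in domains with corners \cite{dupuis}.

Use the coordinates $y=r(\theta)\in\Lambda$, with the constant inner product induced by the metric at $\theta^*$. Then $r_\tau=\langle n_\tau,y\rangle$ for constant vectors $n_\tau$, and $X_\tau=M(y)n_\tau$. Here $M$ is smooth, symmetric and positive definite, with $M(0)=\mathrm{Id}$. A \emph{flat} is an intersection of hyperplanes $n_\tau^\perp$. There are finitely many flats, and $\{0\}$ is one of them. We work in the closed ball $\mathcal B$ of small radius $\rho$ about $0$. Implicit constants do not depend on $\rho$.

For $0\le j<\dim\Lambda$ we construct $W_j=|y|^2/2+\psi_j$, with $\psi_j(0)=0$, $\nabla\psi_j(0)=0$ and $\mathrm{Lip}(\nabla\psi_j)=\mathcal O(\rho)$, such that
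\begin{equation}\label{eq:tangent}
M(y)\nabla W_j(y)\in U\qquad\text{for every flat $U$ with $\dim U\le j$ and every $y\in U\cap\mathcal B$.}
\end{equation}
For such a function, $\mathcal E_j(y)=M(y)\nabla W_j(y)-y$ vanishes at $0$ and is $\mathcal O(\rho)$-Lipschitz on $\mathcal B$.

Take $\psi_0=0$. Given $W_j$, let $U$ be a flat of dimension $j+1$ and let $\Pi$ be the orthogonal projection onto $U^\perp$. On $U\cap\mathcal B$ define
\[
\nu(y)=-\big(\Pi M(y)|_{U^\perp}\big)^{-1}\Pi\,\mathcal E_j(y)\in U^\perp ,
\]
so that $M(\nabla W_j+\nu)\in U$. This map is $\mathcal O(\rho)$-Lipschitz, and by \eqref{eq:tangent} it vanishes on every flat properly contained in $U$. Setting $\nu=0$ on flats of dimension at most $j$ thus defines $\nu$ consistently on the set $K$ of points of $\mathcal B$ lying in flats of dimension at most $j+1$.

We check \eqref{eq:whitney} with $A=\mathcal O(\rho)$. If $y,y'$ lie in the same one of these flats, the first inequality holds and the inner product in the second is zero. Let $y\in U$ and $y'\in U'$ lie in different ones. As $U$ and $U'$ are linear subspaces, both points are within $\mathcal O(|y-y'|)$ of $U\cap U'$. Their projections to $U\cap U'$ lie in $\mathcal B$, and $\nu$ vanishes there. So $|\nu(y)|+|\nu(y')|=\mathcal O(\rho)|y-y'|$, which gives both inequalities. With the extension $\chi$, the function $W_{j+1}=W_j+\chi$ completes the induction.

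Let $W$ and $\mathcal E$ be the final functions. The derivative of $W$ along $X_\tau$ is $r_\tau+\langle n_\tau,\mathcal E(y)\rangle$. The last term vanishes on $n_\tau^\perp\cap\mathcal B$ by \eqref{eq:tangent}, so it is $\mathcal O(\rho)|r_\tau|$. Fix $\rho$ so small that, on $\mathcal B$,
\[
|y|^2/4\le W\le|y|^2,\qquad X_\tau W=\gamma_\tau(y)\,r_\tau\quad\text{with }\gamma_\tau(y)\in[1/2,3/2].
\]
During training, $\dot W=-\gamma_\tau r_\tau\,\ell'(r_\tau-\xi)$. This is positive only if $r_\tau$ lies between $0$ and $\xi$, and then it is $\mathcal O(\varepsilon^2)$. Hence $|y(t)|\le C\varepsilon\sqrt t$ until $y$ leaves $\mathcal B$. The policy is Lipschitz in $y$ on $\mathcal B$, which gives the bound up to that time. Afterwards $\varepsilon\sqrt t\ge\rho/C$, and the bound follows from $\TV\le1$ by enlarging $C$. With exact rewards, $\dot W\le0$ on $\mathcal B$.

(b) Here $\varepsilon_0=\log(1+\varepsilon)$. If an arc satisfies the condition in \eqref{eq:moves} with $\varepsilon_0/2$ in place of $\varepsilon_0$, and lies in a fixed compact set, then $|\ell'(r_\tau-\xi)|=\Omega(\varepsilon)$ on it. An arc of time $\rho$ then costs duration $\mathcal O(\rho/\varepsilon)$.

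Let $\theta_1'$ be the exact endpoint of phase 2 in Lemma~\ref{lem:rewind}. Lemma~\ref{lem:fork} joins it to $\theta^*$ by finitely many compact smooth curves, none of which depends on $\varepsilon$. Each curve balances some $H$ and lies in an orbit of $\{X_\tau:\tau\subset H\}$. By the orbit theorem and compactness, the ball--box estimate applies in that orbit for some $k$. Cut each curve into $\mathcal O(\varepsilon^{-k})$ pieces, and replace each piece by arcs of total time at most $c\varepsilon$. For small $c$ these arcs have $|r_\tau|<\varepsilon_0/2$ for all $\tau\subset H$, so each piece costs duration $\mathcal O(1)$.

From $\theta_1'$, run the two phases backward, splitting phase 2 with time step $c\varepsilon$. For small $c$ the arcs satisfy \eqref{eq:moves} with $\varepsilon_0/2$. They end within $\mathcal O(\varepsilon)$ of $\theta_Q$ and cost duration $\mathcal O(1/\varepsilon)$.

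(c) Here $\dim\Theta=3$ and $X_i=(\kappa,\mathbf 1_i-p)$. The curve $r_1=r_2=0$ passes through $\theta^*$, is parameterized by $p_3\in(0,1)$, and has $p_1/p_2=R(x_1)/R(x_2)\ne1$. The bracket
\[
[X_1,X_2]=\big(0,\,-(\operatorname{diag}p-pp^\top)(\mathbf 1_1-\mathbf 1_2)\big)
\]
has third logit component $p_3(p_1-p_2)\ne0$. A combination of $X_1$ and $X_2$ with zero $z$-component is a multiple of $(0,\mathbf 1_1-\mathbf 1_2)$. So $X_1$, $X_2$ and $[X_1,X_2]$ span the tangent space along the curve, and the argument of (b) applies to it with $k=2$.
\end{proof}

\section{Proofs of Robustness}\label{app:robust}

Put $u_e=1/F(e)$. Gradient flow of a loss $\mathcal L$ in the parameters $w$ is equivalent to
\begin{equation}\label{eq:mirror}
\dot u_e=\partial\mathcal L/\partial F(e).
\end{equation}
This is an instance of the correspondence between reparameterized gradient flow and mirror flow \cite{amid,li}. The comparison argument below follows the monotonicity idea that Bertsekas and El Baz \cite{bertsekas} used for asynchronous network optimization.

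\begin{proof}[Proof of Theorem~\ref{thm:fm}]
\emph{Potentials.} For $\varphi\in\mathbb R^S$ with $\varphi_{s_0}=0$, put
\[
u_e(\varphi)=1/F^0(e)+\varphi_{v'}-\varphi_v,\qquad e=(v,v'),
\]
and restrict to the domain where all $u_e(\varphi)>0$. For $s\ne s_0$, let $n_s(\varphi)$ be the net inflow at $s$ of the flow $1/u(\varphi)$. At a terminal state this means the inflow. The function $n_s$ is nondecreasing in every coordinate other than $\varphi_s$. Let $b_s=R(s)$ at terminal states and $b_s=0$ elsewhere, so that $n(0)=b$.

Write $g(i,o)=\gamma(i-o)$. By \eqref{eq:mirror}, training keeps $u$ of the form $u(\varphi)$, starting from $\varphi=0$. A sample $s$ changes only $\varphi_s$, according to
\begin{equation}\label{eq:phi}
\dot\varphi_s=\gamma'\big(n_s(\varphi)-\tilde b_s\big),\qquad(1-\varepsilon)b_s\le\tilde b_s\le(1+\varepsilon)b_s .
\end{equation}

\emph{An invariant box.} Summation by parts gives $\langle b,\varphi\rangle=\sum_e(F^0(e)u_e(\varphi)-1)$. For $\lambda>0$, the function $\sum_e\log u_e(\varphi)-\lambda\langle b,\varphi\rangle$ therefore has compact superlevel sets. A maximizer $\varphi^\lambda$ satisfies $n(\varphi^\lambda)=\lambda b$.

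If $\lambda<1$, then $\varphi^\lambda\ge0$. Otherwise consider the nonempty set $U=\{s:\varphi^\lambda_s<0\}$, which omits $s_0$. Compared with $F^0$, every edge entering $U$ carries strictly more flow and every edge leaving $U$ carries less. At least one edge enters $U$, so $\lambda\sum_Ub_s>\sum_Ub_s$, which is impossible. In the same way $\varphi^\lambda\le0$ if $\lambda>1$.

Thus the box $\varphi^{1+\varepsilon}\le\varphi\le\varphi^{1-\varepsilon}$ contains $0$. If $\varphi$ is in the box and $\varphi_s=\varphi_s^{1-\varepsilon}$, monotonicity gives $n_s(\varphi)\le(1-\varepsilon)b_s\le\tilde b_s$, so $\dot\varphi_s\le0$. Likewise $\dot\varphi_s\ge0$ if $\varphi_s=\varphi_s^{1+\varepsilon}$. The scalar equation \eqref{eq:phi} has unique solutions, so no schedule leaves the box. By splitting, neither does the flow of a sum of sample losses.

\emph{The size of the box.} Let $\lambda=1\pm\varepsilon$, $m=|E|$, $y_e=F^0(e)u_e(\varphi^\lambda)$ and $D=\langle b,\varphi^\lambda\rangle$. Summation by parts against the flows $F^0$ and $1/u(\varphi^\lambda)$ gives
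\[
\sum_ey_e=m+D,\qquad\sum_e1/y_e=m-\lambda D .
\]
By Cauchy--Schwarz, $(m+D)(m-\lambda D)\ge m^2$. This says $\lambda D^2\le m(1-\lambda)D$, so $|D|\le m\varepsilon/(1-\varepsilon)$. Also $\sum_e(y_e-1)^2/y_e=(1-\lambda)D$. A second application of Cauchy--Schwarz gives
\[
\Big(\sum_e|y_e-1|\Big)^2\le(1-\lambda)D\,(m+D)\le\Big(\frac{m\varepsilon}{1-\varepsilon}\Big)^2 .
\]
Draw a trajectory from $P_{F^0}$, and let $Z=\sum_xR(x)$. It contains an edge $e$ with probability $F^0(e)/Z$, and a state $s$ with probability $F^0(s)/Z$, where $F^0(s)$ is the flow through $s$. When it contains $s$, the value $\varphi^\lambda_s$ is the sum of $(y_e-1)/F^0(e)$ over its edges before $s$. Taking absolute values and expectations gives $F^0(s)|\varphi^\lambda_s|\le\sum_e|y_e-1|$. Throughout the box, therefore, $F^0(s)|\varphi_s|\le m\varepsilon/(1-\varepsilon)$. For $e=(v,v')$ we have $F^0(e)\le\min(F^0(v),F^0(v'))$, and so
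\[
\left|\frac{F^0(e)}{F(e)}-1\right|=F^0(e)\,|\varphi_{v'}-\varphi_v|\le\beta:=\frac{2m\varepsilon}{1-\varepsilon}.
\]
If $\beta\le1/2$, each transition probability is at least $(1-\beta)/(1+\beta)\ge1-2\beta$ times its initial value. Hence $P_F(\tau)\ge(1-2L\beta)P_{F^0}(\tau)$ for all $\tau$, and $\TV\le2L\beta$. If $\beta>1/2$, this last bound is trivial.
\end{proof}

For the last two proofs let $G$ be a tree and $x$ a leaf that is never sampled. Define
\[
\Gamma=\partial_1g+\partial_2g,\qquad\Psi=\sum_{e\text{ on the path to }x}1/F(e).
\]
By \eqref{eq:mirror}, training on a state off this path leaves $\Psi$ unchanged. Training on a nonterminal state $s\neq s_0$ of the path gives
\begin{equation}\label{eq:psi}
\dot\Psi=\Gamma(\fin(s),\fout(s)).
\end{equation}
Let $\mathcal C$ be the closure, among positive flows, of the set reachable from the exact flow. It is invariant under training on any sample and, by splitting, on any sum of sample losses. It also contains the limits of such training, when these exist and are positive. Training on a leaf changes only the flow into it, and can move this flow to any value strictly between the two extreme labels.

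\begin{proof}[Proof of Theorem~\ref{thm:char}]
Difference losses are order-robust by Theorem~\ref{thm:fm}. Let $g$ be any other FM loss, so that $\Gamma\not\equiv0$. With $d=i-o$, we have $g=\frac12\beta(o)d^2+\mathcal O(d^3)$ for some $\beta>0$. By analyticity,
\[
\Gamma=c(o)\,d^k+\mathcal O(d^{k+1})\qquad\text{for some $k\ge2$ and $c\not\equiv0$.}
\]
Choose $o_0$ with $c(o_0)\ne0$. Take the tree with edges $(s_0,v)$, $(v,x)$, $(v,x')$, carrying flows $f_0,f,f'$, and let $R(x)=R(x')=o_0/2$. Now $d=f_0-f-f'$. While training on $v$,
\[
\dot d=-\beta\,(f_0^2+f^2+f'^2)\,d+\mathcal O(d^2),\qquad\dot f'=\beta f'^2d+\mathcal O(d^2).
\]
Fix a small closed box $\mathcal N$ about the exact flow in the coordinates $(f,f',d)$, independent of $\varepsilon$. Choose it so that $-\dot d/d$ and $|\Gamma/d^k|$ lie between positive constants on it.

A \emph{kick of size $h$} changes $f'$ by $h$ by training on $x'$, and then trains on $v$ to the limit. Start from $d=0$. During the second part, $d$ starts at $-h$, keeps its sign and decays exponentially. The net change of $f'$ is
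\[
\Big(1-\frac{f'^2}{f_0^2+f^2+f'^2}\Big)h+\mathcal O(h^2),
\]
and the coefficient of $h$ is close to $5/6$. By \eqref{eq:psi}, the change of $\Psi$ has absolute value between two positive multiples of $|h|^k$. Its sign depends only on the sign of $h$.

Take $h>0$ sufficiently small in terms of $\varepsilon$. A \emph{cycle} is one kick of size $h$, followed by kicks of size $-h^2$ until $f'\le R(x')$. There are $\mathcal O(1/h)$ small kicks, which together change $\Psi$ by $\mathcal O(h^{2k-1})=o(h^k)$. So every cycle within $\mathcal N$ moves $\Psi$ by $\Omega(h^k)$, always in the same direction. Throughout, $d$ and $f'-R(x')$ are $\mathcal O(h)$, so the labels permit all the kicks.

Since $\Psi$ is bounded on $\mathcal N$, repeated cycles reach the boundary of $\mathcal N$, and they can only do so in the coordinate $f$. At that point of $\mathcal C$, the probability $f/(f+f')$ of $x$ differs from $1/2$ by at least a constant independent of $\varepsilon$. So $g$ is not order-robust.
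\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
Here $\Gamma(i,o)=\ell'(\log(i/o))\,(1/i-1/o)$, which is negative whenever $i\neq o$. Let $F^M$ be the exact flow for the reward obtained by replacing $R(x)$ with $M$. The value $\Psi(F^M)$ is strictly decreasing in $M$, and the probability of $x$ under $F^M$ tends to one as $M\to\infty$. It suffices to show that the set $\{M\ge R(x):F^M\in\mathcal C\}$ is unbounded. This set is closed and nonempty, so suppose it has a largest element $M$.

From $F^M$, train briefly on a sibling leaf of $x$ with its high label. This unbalances the parent of $x$. Then follow the gradient flow of the sum of the losses of all states other than $s_0$ and $x$, with the true rewards. This flow stays in $\mathcal C$, since the motion produced by a true label can be reproduced with the extreme labels.

The residuals $\log\fin(s)-\log\fout(s)$ have linearly independent gradients, because each involves only the edge into $s$ and the edges out of $s$, which makes their Jacobian triangular. Since $\ell''(0)>0$, the summed loss satisfies $|\nabla\mathcal L|^2\ge c\,\mathcal L$ near $F^M$. The flow therefore has length $\mathcal O(\sqrt{\mathcal L})$ and, if the first perturbation is small, converges to a nearby zero of $\mathcal L$. Every such zero has the form $F^{M'}$.

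By \eqref{eq:psi}, $\Psi$ never increases during this process, and it decreases strictly while the parent of $x$ is unbalanced. Hence $F^{M'}\in\mathcal C$ with $M'>M$, a contradiction.
\end{proof}

\end{document}
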